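# The Resolution of the Gaussian Density Function in Pareto Front Approximation

Claude

*Autonomous unpublished manuscript*

In this paper, we study how uniformly a Pareto front is covered when new solutions are placed where a Gaussian density function of width $\sigma$ is least. We use an idealized archive, whose points lie on the front and are never deleted, and take its limit distribution at fixed $\sigma$. At distance $d$ from the boundary of the projected front, the decisive length is $s=(4\pi^2\sigma^4/(3d))^{1/3}$. For any number of objectives and any compact projected front, we prove that, as $d/\sigma\to\infty$, the limit distribution is locally uniform on scales much larger than $s$ and has no hole larger than an explicit multiple of $s$. We then prove that this length is attained near flat pieces of the boundary. There, as $\sigma\to0$, the solutions collect in layers parallel to the boundary, and all but a vanishing fraction of the gaps contain empty slabs of width $(1+o(1))s$. On the standard linear front with three or more objectives, this holds around almost every point. It follows that the limiting inverted generational distance has order exactly $\sigma^{4/3}$ whenever the projected front is a full-dimensional convex polytope. The bound on holes also holds for the optimal input of a vector Gaussian channel with an arbitrary compact constraint set.

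## 1. Introduction

A multiobjective method returns a finite set of solutions, which should be spread evenly over the Pareto front. With two objectives the front is ordered, and the gaps between neighbors measure evenness. With more objectives another tool is needed.

Ju and Kim (2022) use the density function of Farhang-Mehr and Azarm (2002). Their trust region method projects the non-dominated points onto a hyperplane, places an influence function such as a Gaussian curve at each of them, and explores around the point of least density. Their analysis concerns Pareto criticality, and uniformity is supported by experiments. Later work proves stationarity of whole sets of iterates (Lapucci, Mansueto and Pucci, 2024), or seeks uniformity by steering scalarization weights (Jiang, Huang and Chen, 2026; Jiang, Sattigeri and Chen, 2026). We ask how much uniformity the Gaussian density function itself provides.

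Selection by least density is a greedy energy minimization (López García and Saff, 2010; Bach, Lacoste-Julien and Obozinski, 2012). On an interval, the minimizer of the Gaussian energy has finite support (Chakrabarty and Samorodnitsky, 2018). So does the maximizer of the entropy of the density function, which is the optimal input of the amplitude-constrained Gaussian channel (Smith, 1971).

For that channel, Abbott and Machta (2019) predicted that the number of support points grows as the power $4/3$ of the length of the interval. Firdaus, Barletta and Dytso (2026) proved a lower bound of this order. The exact law on an interval was obtained by Fan, Zou, Gao and Wang (2026) and in arXiv:2612.10235. An interval corresponds to two objectives. Abbott and Machta noted that a cube reduces to intervals, and expected the same exponent for general shapes. A simplex, which is the simplest front with three or more objectives, has no such reduction.

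We obtain three results.

(1) In every dimension and on every compact projected front, the limit distribution is locally uniform, away from the boundary, on all scales well above an explicit length of order $\sigma^{4/3}$ (Theorem 3.6).

(2) Near flat pieces of the boundary, it forms layers whose spacing is asymptotically this length, apart from a vanishing fraction of the gaps (Theorem 5.3). On a regular simplex this covers almost every point. To our knowledge, this is the first exact spacing law on domains that are neither products nor rotationally symmetric.

(3) We determine the order of the inverted generational distance on every full-dimensional convex polytope (Theorem 6.1). We also prove the lower bound in the prediction of Abbott and Machta for Gaussian channels with any compact constraint set having interior points (Theorem 6.2).

The main tool is Lemma 3.2. It combines a weighted energy estimate in the style of Agmon (1982) with the Bernstein–Szegő inequality, and it is applied by the touching argument for viscosity solutions. Exponential weights also appear in the scalar analysis of Firdaus, Barletta and Dytso (2026).

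Section 2 describes the model. Section 3 treats general fronts, and section 4 supplies the facts needed about intervals. Section 5 proves the existence of the layers. Performance measures follow in section 6 and remarks in section 7.

## 2. Multiobjective optimization

### 2.1. *Problem statement*

Consider the minimization of $p\ge2$ objectives, and put $m=p-1$. As in Ju and Kim (2022), we project the Pareto front onto the hyperplane orthogonal to the line through the utopia and anti-utopia points. We identify this hyperplane with $\mathbf R^m$ and assume that the projected front $\Omega$ is compact with nonempty interior. The *depth* of a point is $d(x)=\operatorname{dist}(x,\mathbf R^m\setminus\Omega)$.

The standard linear front $\{f\ge0:\sum f_i=1\}$, projected along $(1,\dots,1)$, gives a regular simplex.

**Definition 2.1.** Let $m\ge2$. A point is *flat* if it equals $(0,d_0)$ in some Euclidean coordinates $(y',t)\in\mathbf R^{m-1}\times\mathbf R$, and the following hold for some $d_1>d_0>0$ and $h>0$, where $\Delta=\{|y'|\le d_1\}$.

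(i) $\Omega$ contains the convex hull of $\Delta\times\{0\}$ and the ball $B((0,d_1),d_1)$.

(ii) $\Omega$ does not meet $\Delta\times[-h,0)$.

If $y=(y',t)$ with $t\ge0$ and $|y'|+t\le d_1$, then this hull contains $B(y,t)$. Hence $d(y)=t$ at such points, and the set of flat points is open.

**Lemma 2.2.** A convex polytope $\Omega$ has flat points. If the inward normals of its facets have pairwise nonpositive inner products, as for a regular simplex, then almost every point is flat.

**Proof.** For the first claim, take the origin in the relative interior of a facet and take $d_1$ small.

For the second, almost every point has a unique nearest facet hyperplane. Call it $\{t=0\}$, and write the point as $(0,d_0)$. For $d_1$ slightly larger than $d_0$, the point $(0,d_1)$ has distance more than $d_1$ from every other facet hyperplane. By the condition on the normals, so does $(0,0)$. Thus $\Omega$ contains both the ball and the disc. $\square$

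### 2.2. *Density function*

Let $\phi(r)=\exp(-r^2/(2\sigma^2))$. The density function of $y_1,\dots,y_N\in\Omega$ is $D_N(y)=\sum_{i\le N}\phi(|y-y_i|)$.

**Definition 2.3.** A sequence in $\Omega$ is a *least-density sequence* if
$$e_N:=N^{-1}\big(D_N(y_{N+1})-\min_\Omega D_N\big)$$
tends to zero along a set of indices of density one.

Exact minimization of $D_N$ is one example. The selection rule of Ju and Kim gives another, provided that the archive becomes dense in $\Omega$ and all but $o(N)$ of the first $N$ points are generated within a vanishing distance of the reference point. This holds because the functions $D_N/N$ are uniformly Lipschitz.

The energy $\|\nu\|_\phi^2=\iint\phi(|x-y|)\,d\nu\,d\nu$ is weakly continuous and strictly convex on the probability measures on $\Omega$. Let $\nu_\sigma$ be its minimizer and $E_\sigma$ its minimum, and put $U_\sigma(x)=\int\phi(|x-y|)\,d\nu_\sigma(y)$. The optimality conditions are
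$$U_\sigma\ge E_\sigma\ \text{ on }\Omega,\qquad \operatorname{supp}\nu_\sigma\subset S_\sigma:=\{x\in\Omega:U_\sigma(x)=E_\sigma\}.$$
The next lemma is the usual argument for greedy energy sequences.

**Lemma 2.4.** The empirical measures of a least-density sequence converge weakly to $\nu_\sigma$. Along any indices with $e_N\to0$, we have $\operatorname{dist}(y_{N+1},S_\sigma)\to0$.

**Proof.** Put $a_N=\|\sum_{i\le N}\delta_{y_i}\|_\phi\ge N\sqrt{E_\sigma}$. We have $a_{N+1}^2=a_N^2+2D_N(y_{N+1})+1$ and $\min D_N\le\int D_N\,d\nu_\sigma\le a_N\sqrt{E_\sigma}$. Hence
$$a_{N+1}-a_N\le\sqrt{E_\sigma}+(e_N+1/(2N))/\sqrt{E_\sigma}.$$
Since $0\le e_N\le1$, it follows that $a_N/N\to\sqrt{E_\sigma}$. So every weak limit is $\nu_\sigma$. Then $D_N/N\to U_\sigma$ uniformly, which gives the last claim. $\square$

The set $S_\sigma$ is nowhere dense, because $U_\sigma$ is analytic and nonconstant. Exact uniformity is therefore impossible at fixed $\sigma$. The scale at which it fails will be
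$$s_\sigma(d)=\Big(\frac{4\pi^2\sigma^4}{3d}\Big)^{1/3}.$$

### 2.3. *Scaling*

In the proofs we measure length in units of $\ell=\sigma/\sqrt2$. Let $g$ be the standard Gaussian density and $g_2=g*g$. A multiple $\mu$ of the rescaled minimizer, called the *equilibrium measure*, satisfies
$$w:=g_2*\mu-1\ge0\ \text{ on }\Omega,\qquad w=0\ \text{ on }\operatorname{supp}\mu.\tag{2.1}$$
Here $w$ is the rescaled function $U_\sigma/E_\sigma-1$. Put
$$\kappa(t)=(3\pi t/2)^{1/3},\qquad\text{so that}\quad s_\sigma(d)=2\pi\ell/\kappa(d/\ell).$$

By (2.1), the mass of every unit ball is bounded by a constant depending only on $m$. Thus each derivative of $g*\mu$ and of $w$ is bounded independently of $\Omega$. For functions with such bounds, the Gagliardo–Nirenberg inequality gives the following.

**(GN)** If the $L^1$ norm on a unit ball is at most $\rho\le1$, then the $C^2$ norm on that ball is at most $C_\theta\rho^\theta$ for every $\theta<1$.

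We write $\|\cdot\|$ for the $L^2$ norm and $\hat h(\xi)=\int e^{-i\xi\cdot y}h(y)\,dy$. Let $b_m^2$ be the first Dirichlet eigenvalue of the unit ball in $\mathbf R^m$. Thus $b_1=\pi/2$ and $b_2\approx2.405$.

## 3. Analysis for a general front

In this section $L\to\infty$ along a sequence, and all sets may depend on $L$. The letter $k$ denotes a quantity of exact order $L^{1/3}$. Terms of size $O(e^{-cL})$ are called *negligible*. We compare $\mu$ with a simpler measure.

**Assumption 1.** The triple $(\Omega_0,\mu_0,V)$ is one of the following.

(a) $\Omega_0=V=\mathbf R^m$, and $\mu_0$ is Lebesgue measure.

(b) $m\ge2$, $\Omega_0=\mathbf R^{m-1}\times[0,2A]$ and $V=\mathbf R^{m-1}\times\{0\}$. The measure $\mu_0$ is the product of Lebesgue measure and the equilibrium measure of $[0,2A]$.

In both cases $w_0=g_2*\mu_0-1$ satisfies (2.1) for $\Omega_0$ and $\mu_0$. These objects are invariant under translations in $V$.

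**Assumption 2** (at a point $x$). The sets $\Omega$ and $\Omega_0$ coincide in $B(x,\delta L)$, for a fixed $\delta>0$.

Put $\eta=\mu-\mu_0$, $v=g*\eta$ and $\gamma(y)=e^{-|y|^2/(2L)}$. The local energy and its exponent are
$$Z(x)=\int\gamma(y-x)^2v(y)^2\,dy>0,\qquad u=-\log Z.$$
To study one point $x$, translate it to the origin and set
$$a_\pm=(1\pm1/L)^{-1},\quad r=a_-/a_+,\quad \chi=\gamma^{a_++a_-},\quad\zeta=\gamma^{a_+}\eta,$$
$$P=\gamma v,\qquad G=\gamma^{-1}\,\big(g*(\chi\eta)\big).$$
Then $\|P\|^2=Z(0)$. Completing the square gives
$$\gamma(y)^{\pm1}g(y-z)=\gamma(z)^{\pm a_\pm}(2\pi)^{-m/2}e^{-|y-a_\pm z|^2/(2a_\pm)}.$$
Therefore
$$\hat P(\xi)=a_+^{m/2}e^{-a_+|\xi|^2/2}\hat\zeta(a_+\xi),\qquad \hat G(\xi)=a_-^{m/2}e^{-a_-|\xi|^2/2}\hat\zeta(a_-\xi).\tag{3.1}$$
Since $w-w_0=g*v$, we also have
$$I(\tau):=\int\chi(y)(w-w_0)(y+\tau)\,d\eta(y)=\int v(y+\tau)\gamma(y)G(y)\,dy.\tag{3.2}$$

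**Lemma 3.1.** Suppose that Assumptions 1 and 2 hold at $0$, and let $B=B(0,\delta L/2)$. For every $\varepsilon>0$,
$$\int_{|\xi|>(1+\varepsilon)k}(1+|\xi|^2)|\hat P|^2=o(e^{-k^2}),\qquad \|G-r^{-m/2}P(\cdot/r)\|=o(\|P\|+e^{-k^2/2}).\tag{3.3}$$
Moreover, $I(0)\le0$ up to a negligible term, and
$$\int_B\chi w\,d\mu_0\le C\big(Z(0)+e^{-k^2}\big).\tag{3.4}$$

**Proof.** The bound on the mass of unit balls gives $|\hat\zeta|\le CL^{m/2}$. With (3.1), this proves the first estimate in (3.3), and the same estimate for $\hat G$.

By (3.1), $\hat G(\xi)=e^{a_-(r-1)|\xi|^2/2}r^{m/2}\hat P(r\xi)$. The exponential factor is $1+o(1)$ for $|\xi|\le2k$, since $k^2/L\to0$. This proves the second estimate.

Finally, (2.1) gives
$$-I(0)=\int\chi w\,d\mu_0+\int\chi w_0\,d\mu.$$
Both integrands are nonnegative on the supports in $B$, by Assumption 2. The integrals outside $B$ are negligible. Now use $|I(0)|\le\|P\|\|G\|$ and (3.3). $\square$

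**Lemma 3.2.** Suppose that Assumptions 1 and 2 hold at $x$, and that
$$u(x)\le k^2,\qquad\nabla^2u(x)\succeq-L^{-1}\mathrm{Id},\qquad k\nabla u(x)\to q\in V.$$
Then $|q|\ge\pi$.

**Proof.** Take $x=0$. Since $\|P\|^2\ge e^{-k^2}$, the errors in Lemma 3.1 are small relative to $P$. In particular, $\|\nabla P\|\le Ck\|P\|$.

*Step 1: $G$ is close to a translate of $P$.* Let $\bar y$ and $\Sigma$ be the mean and covariance of the probability density $P^2/\|P\|^2$. Differentiation gives
$$\nabla u(0)=-2\bar y/L,\qquad\nabla^2u(0)=2L^{-1}\mathrm{Id}-4L^{-2}\Sigma.$$
So $\Sigma\preceq L\,\mathrm{Id}$.

Let $\Theta$ be a smooth cutoff equal to one on $B(\bar y,L^{3/5})$ and zero outside the doubled ball. Chebyshev's inequality gives $\|(1-\Theta)P\|=o(\|P\|)$. Let $T$ be the unitary dilation by $r$ about $\bar y$. Up to sign, the dilation group has generator $(y-\bar y)\cdot\nabla+m/2$, so
$$\|T(\Theta P)-\Theta P\|\le C(\log r)L^{3/5}k\|P\|=O(L^{-1/15})\|P\|.$$
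Thus $\|TP-P\|=o(\|P\|)$.

Put $\lambda=-(r-1)\bar y=a_-\nabla u(0)$. Then $r^{-m/2}P(y/r)=(TP)(y+\lambda)$, and (3.3) yields
$$\|G-P(\cdot+\lambda)\|=o(\|P\|),\qquad k\lambda\to q.$$
Let $R(\tau)=\|P\|^{-2}\int P(y)P(y+\tau)\,dy$. For $|\tau|=O(1/k)$, we have $\gamma(y)/\gamma(y+\tau)=1+o(1)$ on $|y|\le L$. The remaining region contributes a negligible amount to (3.2). Hence
$$I(\tau)=\|P\|^2\big(R(\lambda-\tau)+o(1)\big).\tag{3.5}$$

*Step 2: optimality.* Let $\tau\in V$ with $|\tau|=O(1/k)$. By the invariance of $w_0$ and $\mu_0$, and by (2.1),
$$I(\tau)-I(0)=\int\chi(y)w(y+\tau)\,d\mu(y)-\int\big(\chi(y-\tau)-\chi(y)\big)w(y)\,d\mu_0(y).$$
If $y\in B\cap\operatorname{supp}\mu$, then $y+\tau\in\Omega$. So the first integral is nonnegative up to a negligible term. On $B$ we have $\chi(y-\tau)=(1+o(1))\chi(y)$. So the second integral is $o(\|P\|^2)$ by (3.4). With (3.5) and Lemma 3.1, we obtain
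$$R(\lambda)\le o(1),\qquad R(\lambda-\tau)\ge R(\lambda)-o(1).\tag{3.6}$$

*Step 3: the limit.* The functions $R(\cdot/k)$ are characteristic functions of symmetric probability measures. By (3.3), a subsequence converges locally uniformly to the characteristic function $R_\infty$ of a measure on the closed unit ball. By (3.6), $R_\infty(q)\le0$, and $q$ minimizes $R_\infty$ on $V$. In particular, $q\ne0$.

The function $t\mapsto R_\infty(tq/|q|)$ is real and entire, of exponential type at most one. It has a global maximum at $0$ and a smaller global minimum at $|q|$. An affine change of its values gives a function $h$ with $|h|\le1$, $h(0)=1$ and $h(|q|)=-1$. For such functions the Bernstein–Szegő inequality states that $h'^2+h^2\le1$ on $\mathbf R$ (Boas, 1954, chapter 11). So $\arccos h$ is $1$-Lipschitz, and $|q|\ge\pi$. $\square$

**Lemma 3.3.** Let $O$ be a fixed bounded open set, and suppose that Assumptions 1 and 2 hold at all points of $LO$ with one $\delta$. Let $\psi$ be smooth and positive near $\overline O$, with $\nabla\psi\in V$ and $|\nabla\psi|<1$. Let $\varepsilon\ge0$. If
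$$L^{-2/3}u(Lx)\ge\kappa(\psi(x))^2-\varepsilon-o(1)$$
uniformly on $\partial O$, then the same holds uniformly on $O$.

**Proof.** Put $\varphi=\kappa(\psi)^2$, so that $\sqrt\varphi\,\nabla\varphi=\pi\nabla\psi$. If the claim fails, then along a subsequence $L^{-2/3}u(L\,\cdot)-\varphi$ has a negative minimum at interior points $x_L\to x_\infty$.

Take $k^2=L^{2/3}\varphi(x_L)$. At $Lx_L$ we have $u\le k^2$, $\nabla^2u\succeq-CL^{-4/3}\mathrm{Id}$ and $k\nabla u\to\pi\nabla\psi(x_\infty)$. This contradicts Lemma 3.2. $\square$

The test function in the next proof follows an idea of Yudin (1995) for covering radii.

**Lemma 3.4.** Let $\zeta=e^{-a|y|^2}(\mu-dy)$, where $a\in(0,1]$ may vary. Suppose that $\int_{|\xi|\le k}|\hat\zeta|\to0$.

(i) For fixed $\rho>2b_m$, eventually $\mu(B(0,\rho/k))\ge c_\rho k^{-m}$, where $c_\rho>0$.

(ii) If $\rho\to0$ and $\rho k\to\infty$, then $\mu(B(0,\rho))/\operatorname{vol}B(0,\rho)\to1$.

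**Proof.** Let $Q$ be integrable, with $\hat Q$ supported in $B(0,M)$. If $M/k\le t\to0$, Fourier inversion gives $t^{-m}\int Q(y/t)\,d\zeta\to0$. Hence
$$t^{-m}\int Q(y/t)e^{-a|y|^2}\,d\mu\to\int Q.$$

For (i), choose $h\in C_c^\infty(B(0,1/2))$ with $\|\nabla h\|<\rho\|h\|$, and let $Q(y)=(\rho^2-|y|^2)|\hat h(y)|^2$. Then $M=1$, $\int Q>0$, and $Q\le0$ outside $B(0,\rho)$. Take $t=1/k$.

For (ii), take $t=\rho$. The indicator of the unit ball lies between two functions $Q$ of this kind whose integrals are arbitrarily close (Holt and Vaaler, 1996). $\square$

**Lemma 3.5.** For every $\varepsilon>0$ there are $L_0,c>0$, depending only on $m$ and $\varepsilon$, with the following property. If $B(x,L)\subset\Omega$, $L\ge L_0$ and $k=\kappa(L)$, then
$$|g*\mu(x)-1|^2+w(x)+|\nabla^2w(x)|\le e^{-(1-\varepsilon)k^2},\tag{3.7}$$
$$\mu\big(B(x,(2b_m+\varepsilon)/k)\big)\ge ck^{-m},\tag{3.8}$$
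$$\big|\mu(B(x,\rho))/\operatorname{vol}B(x,\rho)-1\big|\le\varepsilon\quad\text{for }L_0/k\le\rho\le L/2.\tag{3.9}$$

**Proof.** It suffices to argue along an arbitrary sequence with $L\to\infty$ and $x=0$. Use Assumption 1(a), and apply Lemma 3.3 with
$$O=B(0,1-\delta),\qquad\psi(y)=(1-\delta)\big(1-\sqrt{|y|^2+\delta^2}\big).$$
On $\partial O$ we have $\psi\le\delta$, and everywhere $u\ge-C\log L$. So the boundary condition holds with loss $\kappa(\delta)^2$. Letting $\delta\to0$ gives
$$\|P\|^2\le e^{-(1-o(1))k^2}.$$
Now (3.7) follows from (3.4), the inequality $w\ge0$, and (GN).

By (3.1), the integral of $|\hat\zeta|$ over $|\xi|\le(1-\delta)k$ tends to zero for every fixed $\delta>0$. So Lemma 3.4(i) gives (3.8).

For (3.9), suppose that $\rho k\to\infty$. Choose $\rho_0\to0$ with $\rho_0k\to\infty$ and $\rho_0/\rho\to0$. Lemma 3.4(ii), applied in the same way at each center, shows that the balls of radius $\rho_0$ centered in $B(0,2L/3)$ have mass $1+o(1)$ times their volume. Integrate this over the centers in $B(0,\rho\pm\rho_0)$. $\square$

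In the original units, Lemma 3.5 is our first main result.

**Theorem 3.6.** For every $m\ge1$ and $\varepsilon>0$ there is $T$ such that the following holds for every compact $\Omega\subset\mathbf R^m$ and every $\sigma>0$. Let $d(x)\ge T\sigma$ and $s=s_\sigma(d(x))$. Then

(i) $\operatorname{dist}(x,\operatorname{supp}\nu_\sigma)\le(b_m/\pi+\varepsilon)\,s$;

(ii) for $Ts\le\rho\le d(x)/2$, the ratio $\nu_\sigma(B(x,\rho))/\operatorname{vol}B(x,\rho)$ is within a factor $1\pm\varepsilon$ of the constant $E_\sigma(2\pi\sigma^2)^{-m/2}$;

(iii) $0\le U_\sigma(x)/E_\sigma-1\le\exp\big(-(1-\varepsilon)\,2\pi^2\sigma^2/s^2\big)$.

## 4. Analysis for two objectives

Let $\mu$ be the equilibrium measure of an interval of length $2A$, with $A\to\infty$. It is symmetric by uniqueness. By analyticity it has finitely many atoms $t_1<\dots<t_{n+1}$, and $n\to\infty$ by (3.8). Put
$$c_*=\frac1\pi\int_0^1\kappa(t)\,dt.$$

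We need the lengths of the gaps and a lower bound for $w$ inside them. The count $n\sim c_*A^{4/3}$ is the energy counterpart of the entropy law cited in the introduction. We prove it as an ingredient, since our functional is different. Zero counting was used for the channel problem by Dytso, Yagli, Poor and Shamai (2020).

We use the variation diminishing property: for a nonzero signed measure $\tau$ of polynomial growth, the number of real zeros of $g_2*\tau$, with multiplicity, is at most the number of sign changes of $\tau$ (Karlin, 1968).

**Lemma 4.1.** For $z=(z_1<\dots<z_{2n})$ there is a unique positive measure $Q_z$ with $n$ atoms $y_1(z)<\dots<y_n(z)$ such that $g_2*Q_z(z_i)=1$ for all $i$. The atoms move with $z$ under translations and reflections. Moreover:

(i) If $z\le z'$ coordinatewise, then $y_j(z)\le y_j(z')$ for all $j$.

(ii) If $z,z'$ are symmetric about $0$ and $z_i\le z_i'$ for $i>n$, then $y_j(z)\le y_j(z')$ for $j>n/2$.

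**Proof.** The functions $g_2(z_i-\cdot)/\sum_lg_2(z_l-\cdot)$ form a Chebyshev system on $[-\infty,\infty]$. For a Chebyshev system of $2n$ functions, a finite positive measure with infinite support has the same moments as a positive measure with $n$ interior atoms (Karlin and Studden, 1966, chapter II). Applied to $\sum_lg_2(z_l-y)\,dy$, this gives existence. The difference of two solutions has at most $2n-1$ sign changes, which gives uniqueness and hence the invariance.

For (i), raise the coordinates one at a time, starting with the largest. So suppose that only $z_i<z_i'$ changes. The function $g_2*Q_z-1$ has exactly the $2n$ simple zeros $z_l$ and is negative at infinity. Thus $H=g_2*(Q_{z'}-Q_z)$ has sign $(-1)^i$ at $z_i'$.

The function $H$ vanishes at the other $2n-1$ coordinates. Hence these are all its zeros, they are simple, and the atoms of the two measures alternate. There are $2n-i$ zeros to the right of $z_i'$, so $H>0$ near $+\infty$. The largest atom therefore belongs to $Q_{z'}$, which proves (i).

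For (ii), move one symmetric pair at a time. Now $H$ has $2n-2$ known zeros. The measure $Q_{z'}-Q_z$ is even, so its number of sign changes is even and equals $2n-2$. As before, $H>0$ near $+\infty$. On $[0,\infty)$ the two measures occupy at most $n$ positions, and their difference has $n-1$ sign changes. So the positive atoms alternate, beginning on the right with one of $Q_{z'}$. $\square$

**Lemma 4.2.** We have $n\le(c_*+o(1))A^{4/3}$.

**Proof.** Take the interval $[-A,A]$, and define $\Lambda$ by $n=c_*\Lambda^{4/3}$. Suppose that $A\le(1-\varepsilon)\Lambda$ along a sequence, with $0<\varepsilon<1/2$.

*Step 1: a comparison measure.* There are a positive even trigonometric polynomial $q$, a number $x_0\in(1-\varepsilon/2,1)$ and $\alpha\in(0,\pi/4)$ such that
$$\int_0^{x_0}q=\pi c_*,\qquad-\tfrac23(q^3)'\ge\pi+3\alpha\ \text{ near }[\varepsilon/2,x_0].\tag{4.1}$$
Indeed, $(1+\delta)\kappa(1-|x|)$ has these two properties for small $\delta$, with strict inequality. Smooth it near $0$, continue it smoothly and periodically from a point beyond $x_0$, approximate in $C^1$, and adjust $x_0$.

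Put
$$\theta(x)=\pi(n+1)+\Lambda^{4/3}\int_0^{x/\Lambda}q,\quad k=\theta',\quad\vartheta=\theta-2k^2k',\quad\beta=2e^{-k^2}\cos\alpha.$$
Then $\vartheta-\theta=-\frac23(q^3)'(x/\Lambda)$, and $\vartheta$ is increasing for large $n$. Define $\tilde y_j$ by $\theta(\tilde y_j)=2\pi j$, and let
$$\tilde\mu=\sum_{j\in\mathbf Z}\frac{2\pi(1+\beta(\tilde y_j))}{k(\tilde y_j)}\,\delta_{\tilde y_j}.$$
This measure is even. We claim that, uniformly on $\mathbf R$,
$$g_2*\tilde\mu-1=2e^{-k^2}\big(\cos\vartheta+\cos\alpha+o(1)\big).\tag{4.2}$$

Poisson summation gives $\tilde\mu=(1+\beta)\sum_le^{il\theta}dx$. Since $(\log\beta)'=O(\Lambda^{-1/3})$, the term $l=0$ contributes $1+(1+o(1))\beta$.

For $l\ge1$, fix $x$, write $k=k(x)$, and move the convolution integral to the line $z=x+y+2ik$, $y\in\mathbf R$. On this line $\beta=o(1)$ and $\operatorname{Im}\theta(z)=2k\,k(x+y)+o(1)$ uniformly, because $k''=O(\Lambda^{-5/3})$. For bounded $y$, Taylor's formula gives
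$$g_2(y+2ik)e^{i\theta(z)}=g_2(y)\,e^{-k^2+i\vartheta(x)+o(1)}.$$
For all $y$, the modulus of the left side is at most $Cg_2(y)e^{-k^2+|y|}$. Dominated convergence now evaluates the term $l=1$. The terms $l\ge2$ together carry an additional factor $o(1)$, and negative $l$ give the complex conjugates. This proves (4.2).

By (4.2), there are zeros $\tilde z_1<\dots<\tilde z_{2n}$ of $g_2*\tilde\mu-1$, symmetric about $0$, with
$$\vartheta(\tilde z_{2j})-(2j+1)\pi\in(-2\alpha,0),\qquad\vartheta(\tilde z_{2j+1})-(2j+1)\pi\in(0,2\alpha).\tag{4.3}$$
The measure $\tilde\mu-Q_{\tilde z}$ has at least $2n$ sign changes. So an atom of $\tilde\mu$ lies strictly between any two atoms of $Q_{\tilde z}$. Both measures are even, and $\tilde y_{n+1-j}=-\tilde y_j$. Counting outward from $0$ gives $\tilde y_j\le y_j(\tilde z)$ for $j>n/2$.

*Step 2: comparison.* For small $\delta>0$, let $z_{2j-1}<z_{2j}$ be the first and last solutions of $w=\delta$ in $(t_j,t_{j+1})$. Then $z_i\to t_{\lfloor i/2\rfloor+1}$ as $\delta\to0$. The measure $\mu/(1+\delta)-Q_z$ has at least $2n$ sign changes, so $y_j(z)<t_{j+1}$.

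Put
$$M=\max_{i>n}\big(\tilde z_i-t_{\lfloor i/2\rfloor+1}\big).$$
Since $\tilde z_{2n}/\Lambda\to x_0$, we have $M>\varepsilon\Lambda/2$ for large $n$. Let $z'$ be symmetric, with $z_i'=\max(z_i,\tilde z_i)$ for $i>n$. Every coordinate of $z'-z$ is at most $M+o(1)$ as $\delta\to0$. Lemma 4.1(ii) gives $y_j(\tilde z)\le y_j(z')$ for $j>n/2$, and Lemma 4.1(i) gives $y_j(z')\le y_j(z)+M+o(1)$. Hence
$$\tilde y_j\le t_{j+1}+M\qquad(n/2<j\le n).$$

Let $i$ attain the maximum, and put $j=\lfloor i/2\rfloor$. Since $t_{j+1}\ge0$, we have $\varepsilon/2\le\tilde z_i/\Lambda\le x_0+o(1)$, and so $j>n/2$. Thus $\tilde y_j\le\tilde z_i$, which means that $\theta(\tilde z_i)\ge2\pi j$. By (4.1), $\vartheta(\tilde z_i)\ge(2j+1)\pi+3\alpha$. This contradicts (4.3). $\square$

**Lemma 4.3.** For the interval $[0,2A]$ we have $n\sim c_*A^{4/3}$. Fix $\varepsilon\in(0,1/2)$. All but $o(A^{4/3})$ of the gaps $J=(t_j,t_{j+1})\subset[0,A]$ satisfy
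$$\Big|\frac{|J|\,\kappa(t_j)}{2\pi}-1\Big|\le\varepsilon,\qquad w(t)>e^{-(1+\varepsilon)\kappa(t)^2}\ \text{ on }[t_j+\varepsilon|J|,\ t_{j+1}-\varepsilon|J|].$$

**Proof.** *Lengths.* Put $a_j=(2\pi)^{-1}\int_{t_j}^{t_{j+1}}\kappa(d(t))\,dt$. By (3.8) and $2b_1=\pi$, we have $\sum a_j\sim c_*A^{4/3}$, and $a_j\le1+o(1)$ as the depth tends to infinity. With Lemma 4.2, this gives $\sum|a_j-1|=o(A^{4/3})$. The count and the claim about lengths follow.

Only $O(\delta^{4/3}A^{4/3})+o(A^{4/3})$ gaps have depth below $\delta A$. We may therefore fix $\delta>0$ and work at larger depths. There, all gaps outside a family of total length $o(A)$ have length $(1+o(1))2\pi/\kappa(d)$. Call these gaps regular.

*Small values of $w$.* Let $E=\{t\in[0,2A]:w(t)\le e^{-(1+\varepsilon/2)\kappa(d(t))^2}\}$. Let $t$ be the midpoint of a regular gap and $k=\kappa(d(t))$. We claim that, uniformly,
$$|E\cap[t-k,t+k]|=o(k).\tag{4.4}$$
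Suppose instead that this length is at least $\beta k$ along a sequence, with $\beta>0$ fixed.

Let $\zeta=e^{-(x-t)^2/4}(\mu-dx)$. Then
$$|\hat\zeta(y/2)|=\sqrt{4\pi}\,e^{-y^2/4}|w(t+iy)|.$$
Consider the strip $0<\operatorname{Im}z<H$, where $2k\le H\le3k$. In the closed strip, $|w(z)|\le Ce^{(\operatorname{Im}z)^2/4}$. On the real line within distance $\sqrt A$ of $t$, (3.7) gives $w\le e^{-(1-o(1))k^2}$.

Seen from $t+iy$, harmonic measure gives the real line mass $1-y/H$, with density
$$\frac{\sin(\pi y/H)}{2H\big(\cosh(\pi(x-t)/H)-\cos(\pi y/H)\big)}.$$
For $y\ge H/2$, it gives $E\cap[t-k,t+k]$ mass at least $c\beta(1-y/H)$. Since $\log|w|$ is subharmonic, there is a fixed $c_1\in(0,1)$ with
$$\log|\hat\zeta(y/2)|\le\Big(1-\frac yH\Big)\Big[\frac{yH}4-k^2\big(1+c_1\mathbf 1_{y\ge H/2}\big)\Big]+o(k^2).$$

Take $H=2(1+c_2)k$, where $c_2>0$ and $(1+c_2)^2<1+c_1$. Then $\hat\zeta$ is exponentially small for $|\xi|\le(1+c_2/2)k$. By Lemma 3.4(i), some atom lies within $(\pi+o(1))/((1+c_2/2)k)$ of $t$. This contradicts regularity and proves (4.4).

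The intervals in (4.4) cover the regular gaps, and a subcover has overlap at most two. So $E$ has length $o(A)$ at the depths considered. Hence $|E\cap J|<\varepsilon|J|$ for all but $o(A^{4/3})$ of these gaps.

*Shape of $w$ in a gap.* The function $e^{t^2/4}w'(t)$ is a sum of $n+1$ real exponentials with linear coefficients, so it has at most $2n+1$ real zeros. At least $n-1$ of them are atoms, and each gap contains one. So $w$ is unimodal in all but two gaps.

If $|E\cap J|<\varepsilon|J|$, both end portions of $J$ of length $\varepsilon|J|$ contain a point outside $E$. Unimodality gives the required bound between them, because $\kappa^2$ varies by $o(1)$ on $J$. $\square$

## 5. Analysis for three or more objectives

Fix $\Omega\subset\mathbf R^m$ with $m\ge2$, in the original units, and let $\varrho=\max_\Omega d$. Put $L=1/\ell$. Let $\mu$ be the equilibrium measure of $L\Omega$. Given a flat point, we use the coordinates of Definition 2.1 and Assumption 1(b) with $A=L\varrho$.

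By (3.7), the function $w_0$ that separates the layers is exponentially small. We must show that the influence of the rest of the boundary is smaller still. This is where the exact constant in Lemma 3.2 is needed.

**Lemma 5.1.** Every flat point has a neighborhood $W_1$ and an $\varepsilon>0$ such that, for large $L$,
$$\inf_{LW_1}u\ge(1+8\varepsilon)\sup_{(y',t)\in LW_1}\kappa(t)^2.$$

**Proof.** Choose $d_0<d_2<d_1$, and put
$$O=\{|y'|+\max(t,0)<d_2,\ t>-h/2\},\qquad\psi=(1-\delta)\big(d_2+2\delta-\sqrt{|y'|^2+\delta^2}\big).$$
Assumption 2 holds on $LO$. Also $\psi>0$ on $\overline O$, $\nabla\psi\in V$ and $|\nabla\psi|<1$. We check the three parts of $\partial O$.

- Where $t>0$, the depth in both sets is $Lt$. Applying (3.7) in dimensions $m$ and $1$ gives $L^{-2/3}u(Ly)\ge\kappa(t)^2-o(1)$. This is uniform, since near $t=0$ we may use $u\ge-C\log L$. Here $\psi\le t+2\delta$.
- Where $|y'|=d_2$ and $t\le0$, we have $\psi\le2\delta$ and $u\ge-C\log L$.
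- Where $t=-h/2$, both supports are at distance at least $cL$. So $u\ge cL$.

The function $\kappa^2$ is subadditive, so Lemma 3.3 applies with loss $\kappa(2\delta)^2$. Letting $\delta\to0$ gives
$$L^{-2/3}u(Ly)\ge\kappa(d_2-|y'|)^2-o(1)\quad\text{on }O.$$
Since $d_2>d_0$, the claim follows for a small neighborhood of $(0,d_0)$. $\square$

**Lemma 5.2.** Every flat point has a neighborhood $W_2$ and an $\varepsilon>0$ such that, for large $L$,
$$|w(y',t)-w_0(t)|\le e^{-(1+\varepsilon)\kappa(t)^2}\quad\text{on }LW_2.$$

**Proof.** Take $W_1$ and $\varepsilon<1/2$ from Lemma 5.1, and let $W_2$ be a ball whose closure lies in the interior of $W_1$. Suppose that the bound fails at points $(y',t_0)$ along a sequence, and put $k=\kappa(t_0)$.

*Step 1: a limit of exponential type less than one.* By Lemma 5.1 and (GN), $|v|\le e^{-(1+7\varepsilon)k^2/2}$ on $LW_1$. Consider the entire function
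$$H(z)=(g*v)(y',z)\,e^{-(z-t_0)^2/L}.$$
An imaginary shift of size at most $k$ multiplies $|g|$ by at most $e^{k^2/2}$. At distances of order $L$ from $t_0$, the last factor is negligible. Hence $|H|\le2e^{-3\varepsilon k^2}$ in the whole strip $|\operatorname{Im}z|\le k$.

Let $|H|$ attain its maximum $M$ on $\mathbf R$ at $t_*$. Since $g*v=w-w_0$, we have $M\ge e^{-(1+\varepsilon)k^2}$. So $|t_*-t_0|=O(k\sqrt L)=o(L)$. The three lines theorem gives
$$|H(z)|\le2Me^{(1-2\varepsilon)k|\operatorname{Im}z|}\qquad(|\operatorname{Im}z|\le k).$$
Thus a subsequence of $H(t_*+z/k)/H(t_*)$ converges locally uniformly to an entire function $H_\infty$ with
$$H_\infty(0)=1,\qquad|H_\infty(z)|\le2e^{(1-2\varepsilon)|\operatorname{Im}z|}.\tag{5.1}$$

*Step 2: double zeros.* Apply (3.4) at $(y',t_*)$, with $k^2$ replaced by $(1+8\varepsilon)k^2$. By Lemma 5.1,
$$\int_{B((y',t_*),2)}w\,d\mu_0\le Ce^{-(1+8\varepsilon)k^2}.$$
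By (3.8), every interval of length $2\pi(1+\varepsilon)/k$ in $[t_*-1,t_*+1]$ has one-dimensional equilibrium mass at least $c/k$. It therefore contains an atom $t_j$ with
$$\int_{|x'-y'|<1}w(x',t_j)\,dx'\le Cke^{-(1+8\varepsilon)k^2}.$$
Then (GN), in $m-1$ variables, gives $w(y',t_j)\le e^{-(1+7\varepsilon)k^2}$.

Near this point, $w\ge0$ and $|\nabla^2w|\le e^{-(1-\varepsilon)k^2}$ by (3.7). Taylor's formula with steps $\pm e^{-4\varepsilon k^2}$ gives $|\partial_tw(y',t_j)|\le2e^{-(1+3\varepsilon)k^2}$. Also $w_0(t_j)=w_0'(t_j)=0$. Hence $|H(t_j)|+|H'(t_j)|=o(M)$.

It follows that $H_\infty$ has a multiple zero in every closed real interval of length $2\pi(1+\varepsilon)$. Jensen's formula on the circle of radius $\rho$, together with (5.1), gives
$$\frac{2\rho}{\pi(1+\varepsilon)}-O(\log\rho)\le\frac{2(1-2\varepsilon)\rho}{\pi}+\log2.$$
This is false for large $\rho$. $\square$

We now state the second main result, in the original units.

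**Theorem 5.3.** Let $p\ge3$, let $W$ be a compact set of flat points of $\Omega$, and let $0<\varepsilon<1/2$. Let $t_1<t_2<\cdots$ be the atoms of the energy minimizer of the interval $[0,2\varrho]$ for the same $\sigma$. As $\sigma\to0$, the number of gaps $J=(t_j,t_{j+1})\subset[0,\varrho]$ is $(1+o(1))\int_0^\varrho dt/s_\sigma(t)$. All but a fraction $o(1)$ of them satisfy

(i) $(1-\varepsilon)s_\sigma(t_j)\le|J|\le(1+\varepsilon)s_\sigma(t_j)$;

(ii) the set $\{x\in W:\ t_j+\varepsilon|J|\le d(x)\le t_{j+1}-\varepsilon|J|\}$ contains no point of $S_\sigma$.

If $\Omega$ is a regular simplex, or any polytope as in the second part of Lemma 2.2, then $W$ may be chosen to omit an arbitrarily small volume.

**Proof.** The count and (i) are Lemma 4.3 after scaling.

Cover $W$ by finitely many neighborhoods from Lemma 5.2. Let $\varepsilon'\le\varepsilon$ be a positive lower bound for their constants, and apply Lemma 4.3 with $\varepsilon'$. On the middle part of each nonexceptional gap we obtain $w_0>|w-w_0|$ throughout $LW$. So $w>0$ there, which is (ii).

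The last claim follows from Lemma 2.2. $\square$

On the standard linear front, the layers are thus the boundaries of concentric simplices, away from the points that have two nearest facets.

## 6. Performance measures

### 6.1. *Inverted generational distance*

For $S\subset\Omega$, let $\mathrm{IGD}(S)$ be the mean of $\operatorname{dist}(x,S)$ over $\Omega$. Let $\bar s_\sigma$ be the mean of $s_\sigma(d(x))$. On the closure of a bounded Lipschitz domain, $\bar s_\sigma$ is a finite constant times $\sigma^{4/3}$.

**Theorem 6.1.** Let $p\ge3$, let $\Omega$ be the closure of a bounded Lipschitz domain, and let $\operatorname{supp}\nu_\sigma\subset S\subset S_\sigma$. As $\sigma\to0$,
$$\mathrm{IGD}(S)\le(b_m/\pi+o(1))\,\bar s_\sigma.$$
If $\Omega$ has a flat point, in particular if it is a convex polytope, then $\mathrm{IGD}(S)=\Theta(\sigma^{4/3})$. If almost every point is flat, then $\mathrm{IGD}(S)\ge(1/4-o(1))\,\bar s_\sigma$.

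**Proof.** Apply Theorem 3.6(i) where $d\ge T\sigma$. The remaining points have total volume $O(\sigma)$, and each lies within $O(\sigma)$ of a point of depth at least $T\sigma$. They contribute $O(\sigma^2)$.

For the lower bounds, take a small box of flat points aligned with the coordinates of Definition 2.1. Apply Theorem 5.3 to a slightly larger box. All gaps at these depths have length $O(\sigma^{4/3})$, so the exceptional ones occupy volume $o(1)$. Across every other gap $J$, the mean distance to $S$ is at least $(1-2\varepsilon)^2|J|/4$. So the integral of $\operatorname{dist}(x,S)$ over the box is at least $(1/4-o(1))$ times that of $s_\sigma(d(x))$. Sum over finitely many disjoint boxes that nearly exhaust the flat points. $\square$

### 6.2. *Entropy*

Farhang-Mehr and Azarm (2002) rate a solution set by the entropy of its normalized density function on a grid. The continuous version on the whole hyperplane is the differential entropy of $X+\sigma Y$, where $X\in\Omega$ and $Y$ is an independent standard Gaussian vector. The maximizing law $\nu_\sigma^{\rm ent}$ of $X$ is the optimal input of the Gaussian channel with constraint set $\Omega$.

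**Theorem 6.2.** Theorem 3.6(i) holds for $\nu^{\rm ent}_\sigma$, with $s=s_{\sqrt2\sigma}(d(x))$. In particular, if $\Omega\subset\mathbf R^m$ is compact with nonempty interior, the support has at least $c_\Omega\sigma^{-4m/3}$ points for small $\sigma$, where $c_\Omega>0$.

**Proof.** Use $\sigma$ as the unit of length. The optimality conditions for the channel (Smith, 1971; Chan, Hranilovic and Kschischang, 2005) state that a multiple $\mu$ of the maximizer satisfies (2.1) with
$$w=g*\log(1+v),\qquad v=g*\mu-1.$$

For $x\in\operatorname{supp}\mu$, we have $1+v(y)\ge c\,\mu(B(x,2))e^{-(|y-x|+2)^2/2}$. So $w(x)=0$ again bounds the mass of unit balls. Jensen's inequality gives $g_2*\mu\ge1$ on $\Omega$, and hence $\mu(B(x,C))\ge c$ for $x\in\Omega$. Therefore $c\le1+v\le C$ on $\Omega$, and everywhere
$$|\log(1+v)|+|w|\le C(1+\operatorname{dist}(\cdot,\Omega)^2).$$

We verify Lemmas 3.1 and 3.2 under Assumption 1(a). Formulas (3.1) and (3.3) are unchanged, and the tails remain negligible. In (3.2), $v(y+\tau)$ becomes $\log(1+v(y+\tau))$. Put $\tilde P=\gamma\log(1+v)$. Then $\|\tilde P\|\le C\|P\|$ up to a negligible term. So (3.4), (3.5) and (3.6) hold with
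$$R(\tau)=\|P\|^{-2}\int\tilde P(y)P(y+\tau)\,dy.$$

By (3.3) and the Cauchy–Schwarz inequality, a subsequential limit $R_\infty$ of $R(\cdot/k)$ is the Fourier transform of a finite complex measure on the closed unit ball. It is real, and $R_\infty(0)>0$ because $v\log(1+v)\ge cv^2$.

Step 3 of Lemma 3.2 needs one more fact, namely that $R_\infty$ is maximal at $0$. Let $\Psi(v)=(1+v)\log(1+v)-v$, so that $0\le\Psi(v)\le v^2$. Convexity gives
$$\log(1+v(y))\,\big(v(y+\tau)-v(y)\big)\le\Psi(v(y+\tau))-\Psi(v(y)).$$
Integrate against $\gamma^2$, with $|\tau|=O(1/k)$. The right side becomes
$$\int\big(\gamma(y-\tau)^2-\gamma(y)^2\big)\Psi(v(y))\,dy=o(\|P\|^2).$$
Thus $R(\tau)\le R(0)+o(1)$, as required.

Lemma 3.3 and the proof of (3.8) now apply without change. For the count, pack a fixed interior ball with disjoint balls of radius $C\sigma^{4/3}$. $\square$

## 7. Concluding remarks

We have determined the resolution of the Gaussian density function in the limit of a large idealized archive. With any number of objectives, it gives local uniformity in the interior on scales well above $s_\sigma(d)$. Near flat pieces of the boundary, and around almost every point of the standard linear front, it leaves empty slabs of that width, however long the selection continues.

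Three questions remain open here. For entirely curved boundaries we have proved only the upper bound on holes. We have not determined the arrangement of points within a layer, so we give no upper bound on the number of support points when $p\ge3$. Finally, the results give no rate in the number of iterations.
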